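# Operator Diversity Determines the Oracle Complexity of Finite-Sum Generalized Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran-Dinh and Nguyen-Trung recently solved a class of nonmonotone generalized equations with $n$ components in $\widetilde{\mathcal O}(n+\sqrt n\,\epsilon^{-1})$ component evaluations. Their class is defined by a co-hypomonotonicity-type inequality with a parameter $\rho_c>0$, and it contains operators of bounded diversity. We determine how much such assumptions reduce the complexity. To each instance we attach a *diversity profile* $D(\nu)$, which compares the variance of component differences with the difference of residuals at scale $\nu$. We show that residual $\epsilon$ can be reached from distance $R$ with
$$n+\frac R\epsilon\,\sup_{\epsilon/R\le\nu\le L}\nu\min\{n,1+D(\nu)\}$$
evaluations, up to a factor $\mathcal O(\log^5(2+n))$, where $L$ is the Lipschitz constant of the mean operator. For every profile, we prove a matching lower bound against all randomized algorithms. For the class above, the complexity is $n+\min\{\sqrt nL,1/\rho_c\}R/\epsilon$. Up to logarithms, this improves the known leading term by a factor of at least $n^{1/4}$, and by $\sqrt n$ when $L\rho_c$ is fixed. A diversity bound $M\le n$ replaces $\sqrt n$ by $\sqrt M$, and every exponent of $n$ between $0$ and $1/2$ is optimal for an explicit class.

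*MSC:* 90C25, 90C60, 47H05.

## 1. Introduction.

This paper studies how the oracle complexity of the following possibly nonmonotone **generalized equation** depends on the disagreement among its components:
$$\text{Find } x^\star\in\mathbb R^p \text{ such that } 0\in\Phi x^\star,\qquad \Phi:=G+T,\quad G:=\frac1n\sum_{i=1}^nG_i. \tag{GE}$$
Here $G_i:\mathbb R^p\to\mathbb R^p$, and $T:\mathbb R^p\rightrightarrows\mathbb R^p$ is accessed through its resolvent $J_{\eta T}:=(\mathbb I+\eta T)^{-1}$. An *oracle call* is one evaluation of one $G_i$. An *$\epsilon$-solution* is a random pair $(x,w)\in\mathrm{gra}(\Phi)$ with $\mathbb E\|w\|^2\le\epsilon^2$. The distance from the initial point to some solution is at most $R$.

**1.1. Problem class and assumptions.** For $(x,w_x),(y,w_y)\in\mathrm{gra}(\Phi)$, write $\Delta x:=x-y$, $\Delta w:=w_x-w_y$, $\Delta G_i:=G_ix-G_iy$, and $\Delta G:=Gx-Gy$.

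**Assumption 1.** (GE) has a solution, $G$ is $L$-Lipschitz continuous, and $\Phi$ is $\rho$-co-hypomonotone, i.e., $\langle\Delta w,\Delta x\rangle\ge-\rho\|\Delta w\|^2$.

**Assumption 2.** There are $\eta\in[\frac1{3L},\frac1L]$ with $\eta\ge\rho$, and $\kappa\in(0,1)$, such that $J_{\eta T}$ is single-valued on $\mathbb R^p$ and $\frac{\kappa}{L\eta}$-Lipschitz continuous.

Given Assumption 1, Assumption 2 holds in both of the following cases.

- $T$ is maximally monotone and $L\rho<1$. Take $\eta:=\max\{\rho,\frac1{3L}\}$ and $\kappa:=L\eta$.
- $L\rho\le\frac16$, and $T$ is any operator whose resolvent at $\eta:=\frac1{3L}$ has full domain. Then $\kappa=\frac12$ works (Appendix A).

Neither assumption restricts the individual components. We measure them as follows.

**Definition 1 (Diversity profile).** Let $V(x,y):=\frac1n\sum_i\|\Delta G_i-\Delta G\|^2$. For $\nu>0$, let $D(\nu)\in[0,\infty]$ be the smallest constant such that
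$$V(x,y)\le D(\nu)\big(\|\Delta w\|^2+\nu^2\|\Delta x\|^2\big)\quad\text{on }\mathrm{gra}(\Phi). \tag{1}$$
For $0<\mu\le L$, define
$$\Lambda(\mu):=\sup_{\mu\le\nu\le L}\nu\min\{n,1+D(\nu)\}\in[L,nL]. \tag{2}$$

The function $D(\nu)$ is nonincreasing and $\nu^2D(\nu)$ is nondecreasing. The second property gives $\Lambda(\mu/3)\le3\Lambda(\mu)$.

**1.2. Motivation and challenges.** Tran-Dinh and Nguyen-Trung [15, Assumption 4] introduced the condition
$$\langle\Delta w,\Delta x\rangle\ge-\rho_n\|\Delta w\|^2+\frac{\rho_c}n\sum_{i=1}^n\|\Delta G_i\|^2,\qquad\rho_n\ge\rho_c. \tag{3}$$
They use $\rho_c>0$ to absorb the error of a control-variate estimator. One of their examples, with $T=0$, consists of co-hypomonotone operators whose *diversity ratio* is bounded:
$$\frac1n\sum_{i=1}^n\|\Delta G_i\|^2\le M\|\Delta G\|^2. \tag{4}$$

Their best complexity has a leading term of order $\sqrt{nL/\rho_c}\,R/\epsilon$. Indeed, [15, Theorem 3 and Corollary 4] use order $R/(\eta\epsilon)$ iterations with $\eta\lesssim1/L$, and the best batch size gives order $\sqrt{n\eta/\rho_c}$ calls per iteration. They also require $L\rho_n<1/16$. So this term is never smaller than $\sqrt nLR/\epsilon$, which is attainable for monotone problems without (3) or (4) [4, 20]. This leaves open whether these conditions make the problem easier.

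The difficulty is that extragradient-type energy estimates control quantities such as $\langle\Delta w,\Delta x\rangle+\eta\|\Delta w\|^2$, which involve the single scale $1/\eta$. For a skew operator the inner product vanishes. The remaining term is too small to pay for the variance in directions where $\|\Delta w\|\ll L\|\Delta x\|$.

**1.3. Goal and approach.** We address the following question.

> *What is the optimal oracle complexity under (3) or (4), and which property of the components governs it?*

We use (1) at all dyadic scales simultaneously. Our method keeps one moving anchor and one control variate per scale. The anchors keep the residuals and the steps small along the whole trajectory, even with inexact evaluations. The control variates turn this into small evaluation errors.

**1.4. Contributions.**

(a) We find an $\epsilon$-solution with $\mathcal O(n\ell+\Lambda(\epsilon/R)R\epsilon^{-1}\ell^5)$ oracle calls, where $\ell\le\log(2+n)$ (Theorem 2).

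(b) For every prescribed profile, every randomized algorithm needs $\Omega(n+\Lambda(\epsilon/R)R/\epsilon)$ expected calls in the worst case (Theorem 3).

(c) We deduce the complexity under (3), under (4), and under a family of Hölder-type conditions (Corollary 1).

**1.5. Related work and comparison.**

**Table 1.** Coefficient of $R/\epsilon$ in the number of oracle calls, ignoring logarithms. "AL" means $L$-average Lipschitz continuity.

| Paper | Assumptions | Coefficient | Matching lower bound |
|---|---|---|---|
| [1], full evaluations | $T$ maximally monotone, $L\rho<1$ fixed | $nL$ | – |
| [4, 20] | monotone, AL | $\sqrt nL$ | linear-span algorithms |
| [15] | (3), AL | $\sqrt{nL/\rho_c}$ | – |
| This paper | (3), AL | $\min\{\sqrt nL,1/\rho_c\}$ | all algorithms |
| This paper | monotone, $T=0$, (4), AL | $\sqrt{\min\{n,M\}}\,L$ | all algorithms |
| This paper | Assumptions 1–2 | $\Lambda(\epsilon/R)$ | all algorithms |

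**(a) Finite-sum inclusions.** Cai, Alacaoglu, and Diakonikolas [4] proved the bound $\widetilde{\mathcal O}(n+\sqrt nLR/\epsilon)$ for monotone problems. Zhou [20] removed the logarithms, proved optimality among linear-span algorithms, and asked about unrestricted algorithms. Corollary 1(b) with $M\ge n$ answers that question for the mean-square residual.

For average co-coercive operators, the factor $\sqrt n$ can already be removed, up to logarithms, by regularizing and applying linearly convergent methods such as those in [6]. That argument charges the variance to $\langle\Delta w,\Delta x\rangle$, so it covers neither skew nor nonmonotone operators.

**(b) Diversity.** Gradient diversity was introduced in [17] and extended to operators in [15]. For least-squares regression, Jain et al. [8] identified a statistical condition number that plays the role of $n$. The constant $M$ has a similar role here. To our knowledge, the scale-dependent profile and the characterization through (2) are new.

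**(c) Techniques.** Our estimator adapts nested variance reduction [19] by using random reference points. The anchors are related to negative momentum [7] and aggregated momentum [9]. We analyze them with a symmetric Zames–Falb-type multiplier [18] and exponential weights, as in [3]. The outer loop combines hybrid proximal extragradient steps [12] with recursive regularization [2, 5]. The lower bound combines a nonexpansive chain [11] with hidden directions [16] and random delays in revealing its links [10].

**1.6. Paper organization.** Section 2 contains preliminaries and examples. Section 3 presents the method and the upper bounds. Section 4 gives the lower bound and its consequences. Section 5 proves the theorems. Routine verifications are in the appendices.

## 2. Background, Preliminaries, and Examples.

**2.1. Notation and concepts.** Let $[n]:=\{1,\dots,n\}$ and $\|X\|_{L^2}:=(\mathbb E\|X\|^2)^{1/2}$. We call $G$ *$L$-average Lipschitz* if $\frac1n\sum_i\|\Delta G_i\|^2\le L^2\|\Delta x\|^2$, and *$\frac1\nu$-co-coercive* if $\nu\langle\Delta G,\Delta x\rangle\ge\|\Delta G\|^2$. The map $u\mapsto u-c$ is written $\mathbb I-c$.

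If $B$ is monotone and continuous on $\mathbb R^p$, then $J_B$ is defined everywhere, and both $J_B$ and $\mathbb I-J_B$ are nonexpansive [13]. Constants hidden in $\mathcal O(\cdot)$ depend only on $\kappa$. Those in $\Omega(\cdot)$ are absolute.

**2.2. A monotone reformulation.** As is customary for co-hypomonotone operators [1, 14], we pass to the Yosida approximation. The next lemma is proved in Appendix A.

**Lemma 1.** *Under Assumptions 1 and 2, for each $u$ the equation $x=J_{\eta T}(u-\eta Gx)$ has a unique solution $\bar x(u)$, and $\bar x$ is $\frac{3}{1-\kappa}$-Lipschitz. The operator $Au:=(u-\bar x(u))/\eta$ is monotone and $L_A$-Lipschitz, with $L_A:=\frac{9L}{1-\kappa}$. Moreover, $A(x+\eta w)=w$ for all $(x,w)\in\mathrm{gra}(\Phi)$. In particular, $Ax^\star=0$.*

**2.3. Examples.** The following bounds are also verified in Appendix A.

**Proposition 1.** *For every $\mu\in(0,L]$, the following hold.*

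(a) *If, for some $\beta\in[0,1]$,*
$$V(x,y)\le\bar L^{2-\beta}\|\Delta x\|^{2-\beta}\|\Delta w\|^\beta, \tag{5}$$
*then $\Lambda(\mu)\le L+n^{\frac{1-\beta}{2-\beta}}\bar L$.*

(b) *If (3) holds with $\rho_c>0$, then $\Lambda(\mu)\le L+(\frac12+L\rho_n)/\rho_c$.*

(c) *If $V(x,y)\le\min\{M\|\Delta w\|^2,\bar L^2\|\Delta x\|^2\}$, then $\Lambda(\mu)\le L+\sqrt M\bar L$.*

Average Lipschitz continuity gives (5) with $\beta=0$. The case $\beta=1$ relaxes average co-coercivity by replacing the inner product with the product of norms.

**Example 1 (Normal-equation constraints).** Consider minimizing $\frac1n\sum_if_i(u)$ subject to $\frac1n\sum_i(\mathbf B_iu-\mathbf b_i)=0$. Suppose each $f_i$ is convex and $L_0$-smooth, and $0\preceq\mathbf B_i\preceq L_0\mathbb I$. This covers the selection of one solution of a least-squares problem. The optimality system is (GE) with $T=0$, $L=2L_0$, and
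$$G_i(u,v):=\big(\nabla f_i(u)+\mathbf B_iv,\ \mathbf b_i-\mathbf B_iu\big).$$
Condition (5) holds with $\beta=\frac12$ and $\bar L=5L_0$ (Appendix A). Hence $\Lambda=\mathcal O(n^{1/3}L)$.

The conditions (3) and (4) do not detect this gain. Take $f_i=0$ and $\mathbf B_i=L_0(e_0e_0^\top+e_ie_i^\top)$, where $e_0,\dots,e_n$ are orthonormal. In the direction $\Delta x=(e_1,0)$, we have $\langle\Delta G,\Delta x\rangle=0$ and the diversity ratio equals $n$. Thus (3) forces $\rho_c\le\rho_n/n$, and (4) forces $M\ge n$.

## 3. A Variance-Reduced Multi-Anchor Splitting Method.

We first solve the regularized equation
$$\Psi u:=Au+\mu(u-c)=0,\qquad0<\mu\le L, \tag{6}$$
to relative residual $\theta\in(0,1)$, given a number $\hat\Lambda\ge\Lambda(\mu)$.

**3.1. The proposed algorithm.**

**Main idea.** Suppose the residuals stay of size $r$ and the iterates move by about $hr$ per step. Two iterates that are $2^j$ steps apart then satisfy $\|\Delta w\|+\nu\|\Delta x\|\lesssim r$ with $\nu=1/(2^jh)$. By (1), about $D(\nu)$ samples estimate the difference of their operator values to accuracy $r$. Doing this once every $2^j$ steps costs $h\nu D(\nu)$ calls per step, which explains the form of (2). The purpose of the anchors is to make the initial supposition true.

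**Parameters.** Let $C_0\ge4$ be a sufficiently large constant depending only on $\kappa$. Let $d$ be the smallest positive integer with $2^d\ge C_0dL/\mu$, and set
$$P:=2^d,\quad h:=\frac1{\mu P},\quad\nu_j:=\min\Big\{L,\frac1{2^jh}\Big\},\quad b_j:=\Big\lceil\frac{C_0^2d^3\hat\Lambda}{\nu_j}\Big\rceil,\quad N:=\Big\lceil27P\log\frac P\theta\Big\rceil.$$
Then $d=\mathcal O(\log(2L/\mu))$, $\nu_j\in[\mu,L]$ for $0\le j<d$, and
$$P\ge C_0d,\qquad\frac1{2C_0d}\le Lh\le\frac1{C_0d}. \tag{7}$$

**The proposed method.** Given $u^0$, set $z_j^0:=u^0$ for $j\in[d]$ and $\tilde g^{-1}:=G(u^0+\eta\mu(u^0-c))$. For $k\ge0$, update
$$\left\{\begin{aligned}x^k&:=J_{\eta T}(u^k-\eta\tilde g^{k-1}),\\ z_j^{k+1}&:=z_j^k+\frac{u^k-z_j^k}{1+2^j},\qquad j\in[d],\\ u^{k+1}&:=u^k-h\Big[\frac{u^k-x^k}\eta+\mu(u^k-c)\Big]-\frac1d\sum_{j=1}^d(z_j^{k+1}-z_j^k),\end{aligned}\right. \tag{VMAS}$$
where $\tilde g^k$ is the estimator of $Gx^k$ defined below. The first line gives
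$$w^k:=Gx^k+\tfrac1\eta(u^k-x^k)-\tilde g^{k-1}\in\Phi x^k.$$
Only $w^N$ is computed. The method returns $(x^N,w^N)$ and $\hat u:=x^N+\eta w^N$. By Lemma 1, $A\hat u=w^N$ is known exactly.

**3.2. The estimator.** We store indices $r_0,\dots,r_d$ and vectors $s_0,\dots,s_d$, with the convention $x^l:=x^0$ for $l<0$. At iteration $k$, we refresh each level $j\le d$ such that $2^j$ divides $k$, in decreasing order of $j$.

To refresh level $j$, draw $r_j$ uniformly from $\{k-2^j+1,\dots,k\}$ and set
$$s_j:=\begin{cases}Gx^{r_d}&\text{if }j=d,\\ Gx^{r_j}-Gx^{r_{j+1}}&\text{if }j<d\text{ and }b_j\ge n,\\ \frac1{b_j}\sum_{i\in\mathcal B}(G_ix^{r_j}-G_ix^{r_{j+1}})&\text{otherwise.}\end{cases}$$
Here $\mathcal B$ consists of $b_j$ fresh independent uniform indices from $[n]$. We then set $\tilde g^k:=\sum_{j=0}^ds_j$.

Note that $r_0=k$, and that level $j$ is refreshed whenever level $j+1$ is. With reservoir sampling, the method stores $\mathcal O(d)$ vectors.

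**3.3. Main result 1: Upper bounds.** The two theorems below are proved in Subsections 5.1 and 5.2.

**Theorem 1.** *Under Assumptions 1 and 2, the output of (VMAS) satisfies $\|\Psi\hat u\|_{L^2}\le\theta\|\Psi u^0\|$. The method evaluates $J_{\eta T}$ at most $\mathcal O\big(\frac L\mu\log\frac{2L}\mu\log\frac{2L}{\mu\theta}\big)$ times, and its number of oracle calls is*
$$\mathcal O\Big(\Big(n+\frac{\hat\Lambda}\mu\log^4\frac{2L}\mu\Big)\log\frac{2L}{\mu\theta}\Big).$$

A single run with $\mu$ of order $\epsilon/R$ would solve (GE) with extra factors of $\log(1/\epsilon)$. The following outer loop removes them.

**The outer loop.** Given an initial point $y_0$ and $\bar\Lambda\in[L,nL]$, let $\mu_t:=2^t\epsilon/(3R)$. Let $S$ be the largest integer with $\mu_S\le\max\{\mu_0,\bar\Lambda/(2n)\}$. Set
$$\hat\Lambda:=3\bar\Lambda,\qquad\theta:=(5+2L_A/\mu_S)^{-1},\qquad\Psi_0:=A+\mu_0(\mathbb I-y_0).$$

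1. For $t=0,\dots,S-1$:
   - Set $u:=y_t$.
   - Repeat $6\cdot2^{S-t}$ times: run (VMAS) from $u$ on $\Psi_t+\mu_S(\mathbb I-u)$ to get $\hat u$, and replace $u$ by $u-\mu_S^{-1}\Psi_t\hat u$.
   - Set $y_{t+1}:=u$ and $\Psi_{t+1}:=\Psi_t+\mu_t(\mathbb I-y_{t+1})$.
2. Run (VMAS) from $y_S$ on $\Psi_S$, and return its pair $(x^N,w^N)$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $\|y_0-x^\star\|\le R$, $0<\epsilon\le LR$, and $\Lambda(\epsilon/R)\le\bar\Lambda\le nL$. Let $\ell:=\log(2+\min\{n,LR/\epsilon\})$. Then the outer loop returns an $\epsilon$-solution using*
$$\mathcal O\Big(n\ell+\frac{\bar\Lambda R}\epsilon\,\ell^5\Big)\ \text{oracle calls}\qquad\text{and}\qquad\mathcal O\Big(\frac{LR}\epsilon\,\ell^2\Big)\ \text{evaluations of }J_{\eta T}.$$

**Remark 1 (Unknown profile).** The returned residual is computed exactly, so no bound on $\Lambda$ has to be known. Run the outer loop with target $\epsilon/3$ and guesses $\bar\Lambda=\min\{2^iL,nL\}$, $i=0,1,\dots$, until $\|w\|\le\epsilon$. Once the guess is valid, each run succeeds with probability at least $8/9$, while the cost bound at most doubles. The expected number of calls is therefore $\mathcal O(n\ell\log(2n)+\Lambda(\epsilon/R)R\epsilon^{-1}\ell^5)$.

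## 4. Lower Bounds and the Complexity of Three Classes.

**4.1. Main result 2: A lower bound for every profile.** In the hard instances, $T=0$ and the initial point is $0$. An algorithm may choose components, query points, its stopping time, and its output arbitrarily, using previous answers and internal randomness. Its *cost* on a class is its worst-case expected number of oracle calls. The dimension is unrestricted.

**Theorem 3.** *Let $\bar D:(0,L]\to[0,\infty)$ be nonincreasing, with $\nu^2\bar D(\nu)$ nondecreasing, and let $0<\epsilon\le LR/2$. Consider the instances with $T=0$ in which $G$ is monotone and $L$-Lipschitz, has a zero of norm at most $R$, and satisfies $D\le\bar D$ on $(0,L]$. Every algorithm that returns an $\epsilon$-solution on all these instances has cost*
$$\Omega\Big(n+\frac R\epsilon\sup_{0<\nu\le L}\nu\min\{n,1+\bar D(\nu)\}\Big).$$

The theorem follows from the next lemma. Both are proved in Subsection 5.3.

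**Lemma 2.** *Let $m\in[n]$, $0<\nu\le L$, and $0<\epsilon\le LR/2$. Consider two families of instances, each with $T=0$ and a zero of norm at most $R$:*

- $\mathcal I_0$: *every $G_i$ equals $L\mathbb I$ plus a constant;*
- $\mathcal I(m,\nu)$: *$G$ is $\frac1\nu$-co-coercive and $\frac1n\sum_i\|\Delta G_i\|^2\le(2m-1)\|\Delta G\|^2$.*

*Every algorithm that returns an $\epsilon$-solution on both families has cost $\Omega(n+m\nu R/\epsilon)$.*

**4.2. Oracle complexity under (3), (4), and (5).**

**Corollary 1.** *Let $0<\epsilon\le LR/2$. For each class below, the optimal cost lies between $\Omega(n+\Lambda_0R/\epsilon)$ and $\mathcal O(n\ell+\Lambda_0R\epsilon^{-1}\ell^5)$.*

(a) *$G$ is $L$-average Lipschitz, (3) holds with $0<\rho_c\le\rho_n\le\frac1{6L}$, and $J_{T/(3L)}$ has full domain. Here $\Lambda_0=\min\{\sqrt nL,1/\rho_c\}$.*

(b) *$T=0$, $G$ is monotone and $L$-average Lipschitz, and (4) holds with $M\ge1$. Here $\Lambda_0=\sqrt{\min\{n,M\}}\,L$.*

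(c) *$T=0$, $G$ is monotone and $L$-Lipschitz, and (5) holds with $\bar L=L$. Here $\Lambda_0=n^{\frac{1-\beta}{2-\beta}}L$.*

*Proof.* The upper bounds follow from Theorem 2 and Proposition 1.

For the lower bounds, each class contains $\mathcal I_0$. On $\mathcal I(m,\nu)$, the quantity $\frac1n\sum_i\|\Delta G_i\|^2$ is bounded by each of
$$2m\nu^2\|\Delta x\|^2,\qquad2m\nu\langle\Delta G,\Delta x\rangle,\qquad2m\nu^{2-\beta}\|\Delta x\|^{2-\beta}\|\Delta G\|^\beta.$$
Hence the classes contain $\mathcal I(m,\nu)$ for the following choices:

- in (a), $m:=\lfloor\Lambda_0^2/L^2\rfloor$ and $\nu:=L/(2\sqrt m)$;
- in (b), $m:=\min\{n,\lfloor(M+1)/2\rfloor\}$ and $\nu:=L/(2\sqrt m)$;
- in (c), $m:=n$ and $\nu:=L(2n)^{-1/(2-\beta)}$.

In each case $m\nu=\Omega(\Lambda_0)$, and Lemma 2 applies. ∎

**Remark 2 (Comparison and limitations).** We have $\min\{\sqrt nL,1/\rho_c\}\le n^{1/4}\sqrt{L/\rho_c}$. Thus, up to logarithms, part (a) improves the leading term of [15] by at least $n^{1/4}$ for every $\rho_c$, and by order $\sqrt n$ when $L\rho_c$ is fixed.

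The method of [15] has advantages that ours lacks: it is single-loop, needs no target accuracy, and its iterates converge almost surely. When $\Lambda$ is of order $\sqrt nL$, the monotone bound of [20] is better than ours by logarithmic factors. Our constants are large, and we do not know the optimal power of $\ell$.

## 5. The Detailed Proofs of Theorems 1, 2, and 3.

### 5.1. The proof of Theorem 1.

In this subsection, $C$ denotes constants that depend only on $\kappa$, and in particular not on $C_0$. Let $q:=(1+\frac1{8P})^{1/2}$. For a sequence $\{v^k\}$ indexed by the integers, define
$$\|v\|_N^2:=\sum_{k\le N}q^{2k}\|v^k\|^2,\qquad[\![v]\!]:=\big(\mathbb E\|v\|_N^2\big)^{1/2}.$$
We will use $q\le1+\frac1{16P}$, $q^{2P}\le e^{1/8}$, and $\sum_{k\le0}q^{2k}\le9P$.

**5.1.1. A deterministic estimate for the anchors.** For $\zeta\in\mathbb C$, put $\sigma:=1-\zeta$, $\varphi:=|\sigma|+\frac1P$, and
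$$H(\zeta):=\sigma+\frac1d\sum_{j=1}^d\frac{\zeta\sigma}{1+2^j\sigma},\qquad\mathcal M(\zeta):=\frac1P+\sum_{j=0}^d2^{-j}\big|1-\zeta^{2^j}\big|^2.$$
The following elementary bounds are proved in Appendix B.

**Lemma 3.** *On the circle $|\zeta|=q$,*
$$|H|\le3\varphi,\qquad\operatorname{Re}H+\frac1P\ge\frac\varphi{7d},\qquad\frac\varphi4\le\mathcal M\le10\varphi.$$

**Lemma 4.** *Let $\{u^k\}_{k\le N}$ be any sequence with $u^k=u^0$ for $k\le0$. Let $z_j^k=u^0$ for $k\le0$, and let $z_j^k$ follow the second line of (VMAS) afterwards. Define $f^k$ for $k\le N$ by*
$$(u^k-u^{k-1})+\frac1d\sum_{j=1}^d(z_j^k-z_j^{k-1})+h\Psi u^k=hf^k. \tag{8}$$
*Then $\frac1h\|\{u^k-u^{k-1}\}\|_N+\|\{\Psi u^k\}\|_N\le1121\,d\,\|f\|_N$.*

*Proof.* **Step 1 (Convolution form).** For $k>N$, set $f^k:=0$ and continue the sequence by solving (8) for $u^k$. This is possible because $z_j^k$ depends only on earlier iterates and $J_{h\Psi}$ is defined everywhere.

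Let $\bar u$ be the zero of $\Psi$, and put $v^k:=u^k-\bar u$ and $a^k:=Au^k-A\bar u$. Then $h\Psi u^k=ha^k+v^k/P$. The increments $m_j^k:=z_j^k-z_j^{k-1}$ satisfy
$$(1+2^j)m_j^k=2^jm_j^{k-1}+v^{k-1}-v^{k-2}.$$
Let $\mathsf S$ be the shift $(\mathsf Sv)^k:=v^{k-1}$. Then (8) reads
$$\big(H(\mathsf S)+\tfrac1P\big)v+ha=hf. \tag{9}$$
The poles $1+2^{-j}$ of $H$ exceed $q$. So the power series of $H$ converges absolutely on $|\zeta|\le q$, and $H(\mathsf S)$ is a causal convolution.

**Step 2 (Square summability).** Let $\ell_q^2$ be the space of sequences with $\sum_{k\in\mathbb Z}q^{2k}\|v^k\|^2<\infty$. The map $v\mapsto\hat v(\zeta):=\sum_kv^k\zeta^k$ is an isometry into $L^2$ of the circle $|\zeta|=q$ with normalized measure. It turns $\mathsf S$ into multiplication by $\zeta$.

For $N'\ge N$, the truncation $v\mathbf 1_{k\le N'}$ belongs to $\ell_q^2$. Apply Parseval's identity to it, using $\operatorname{Re}H+\frac1P\ge\frac1{7dP}$. Causality, (9), and $\langle a^k,v^k\rangle\ge0$ give
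$$\frac1{7dP}\|v\|_{N'}^2\le h\sum_{k\le N'}q^{2k}\langle f^k-a^k,v^k\rangle\le h\|f\|_N\|v\|_{N'}.$$
Letting $N'\to\infty$ shows that $v\in\ell_q^2$. Since $A$ is Lipschitz, $a\in\ell_q^2$ as well.

**Step 3 (The multiplier).** Monotonicity of $A$ gives $\langle a^k-a^{k-2^j},v^k-v^{k-2^j}\rangle\ge0$ for all $k$ and $j$. Hence, by Parseval's identity,
$$\int\mathcal M\operatorname{Re}\langle\hat a,\hat v\rangle=\sum_kq^{2k}\Big[\frac{\langle a^k,v^k\rangle}P+\sum_{j=0}^d2^{-j}\langle a^k-a^{k-2^j},v^k-v^{k-2^j}\rangle\Big]\ge0.$$
Pair the transform of (9) with $\mathcal M\hat v$ and take real parts. Lemma 3 yields
$$\frac1{28d}\int\varphi^2\|\hat v\|^2\le\int\mathcal M\big(\operatorname{Re}H+\tfrac1P\big)\|\hat v\|^2\le10h\int\varphi\|\hat f\|\|\hat v\|.$$
By the Cauchy–Schwarz inequality, $(\int\varphi^2\|\hat v\|^2)^{1/2}\le280\,dh\|f\|_N$.

Since $|\sigma|\le\varphi$, the same bound holds for $\|\{u^k-u^{k-1}\}\|_N$. Since $|H|\le3\varphi$, (8) gives $\|\{\Psi u^k\}\|_N\le(1+840d)\|f\|_N$. These two estimates prove the lemma. ∎

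**5.1.2. The evaluation errors.** For the iterates of (VMAS) and $k\ge0$, define
$$\bar x^k:=\bar x(u^k),\qquad e^k:=\tilde g^k-Gx^k,\qquad\delta_k:=\|\tilde g^{k-1}-G\bar x^k\|.$$
For $k<0$, set $e^k:=0$, and give $u^k,x^k,\bar x^k,w^k,\delta_k$ their values at $k=0$. Finally, let
$$Z_k:=\tfrac1h\|u^k-u^{k-1}\|+\|\Psi u^k\|+\delta_k.$$
A run has finitely many possible outcomes, so $[\![Z]\!]<\infty$.

**Lemma 5.** *For all $k\le N$, we have $\|x^k-\bar x^k\|\le\kappa\delta_k/L$ and $\|w^k-Au^k\|\le5\delta_k$. If $C_0\ge1/(1-\kappa)$, then*
$$[\![\delta]\!]\le C\big(\sqrt P\|\Psi u^0\|+[\![e]\!]+Lh[\![Z]\!]\big).$$

*Proof.* The first bound follows from Assumption 2 and $\bar x^k=J_{\eta T}(u^k-\eta G\bar x^k)$. The second follows from $1/\eta\le3L$ and
$$w^k-Au^k=\tfrac1\eta(\bar x^k-x^k)+(Gx^k-G\bar x^k)+(G\bar x^k-\tilde g^{k-1}).$$

Since $u^0+\eta\mu(u^0-c)-\bar x^0=\eta\Psi u^0$, we have $\delta_k\le\|\Psi u^0\|$ for $k\le0$. For $k\ge1$, Lemma 1 gives
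$$\delta_k\le\|e^{k-1}\|+L\|x^{k-1}-\bar x^{k-1}\|+L\|\bar x^{k-1}-\bar x^k\|\le\|e^{k-1}\|+\kappa\delta_{k-1}+CLhZ_k.$$
Therefore
$$[\![\delta]\!]\le3\sqrt P\|\Psi u^0\|+q[\![e]\!]+\kappa q[\![\delta]\!]+CLh[\![Z]\!].$$
Because $P\ge1/(1-\kappa)$, we have $\kappa q\le(1+\kappa)/2$. Rearranging proves the claim. ∎

**Lemma 6.** *We have $[\![e]\!]\le\frac C{C_0d}[\![Z]\!]$.*

*Proof.* Fix $k\ge0$, and consider the stored quantities after iteration $k$. Since $r_0=k$, telescoping gives
$$e^k=\sum_{j<d}\xi_j,\qquad\xi_j:=s_j-(Gx^{r_j}-Gx^{r_{j+1}}).$$
The batch defining $\xi_j$ is drawn after $x^{r_j}$, $x^{r_{j+1}}$, and all $\xi_{j'}$ with $j'>j$ are determined. Conditionally on these, $\xi_j$ has mean zero. Thus $\mathbb E\|e^k\|^2=\sum_{j<d}\mathbb E\|\xi_j\|^2$.

If $b_j\ge n$, then $\xi_j=0$. Otherwise $\hat\Lambda/\nu_j<n$, and (2) forces $D(\nu_j)\le\hat\Lambda/\nu_j$. Write $r:=r_j$ and $r':=r_{j+1}$. In both cases, (1) and the choice of $b_j$ give
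$$\mathbb E\|\xi_j\|^2\le\frac1{C_0^2d^3}\,\mathbb E\big[\|w^r-w^{r'}\|^2+\nu_j^2\|x^r-x^{r'}\|^2\big]. \tag{10}$$

Both indices lie in $I_{jk}:=\{k-2^{j+2}+1,\dots,k\}$, so $\|u^r-u^{r'}\|\le h\sum_{l\in I_{jk}}Z_l$. By Lemmas 1 and 5,
$$\begin{aligned}\|w^r-w^{r'}\|&\le5(Z_r+Z_{r'})+\mu\|u^r-u^{r'}\|,\\ \|x^r-x^{r'}\|&\le(Z_r+Z_{r'})/L+C\|u^r-u^{r'}\|.\end{aligned}$$
Now use $\mu\le\nu_j\le\min\{L,1/(2^jh)\}$ and the Cauchy–Schwarz inequality. The bracket in (10) is at most
$$C\Big(Z_r^2+Z_{r'}^2+2^{-j}\sum_{l\in I_{jk}}Z_l^2\Big).$$

Each of $r$ and $r'$ is uniform on a window of at least $2^j$ indices in $I_{jk}$. It is drawn after all the $Z_l$ in that window are determined. Hence $\mathbb EZ_r^2$ and $\mathbb EZ_{r'}^2$ are at most $2^{-j}\sum_{l\in I_{jk}}\mathbb EZ_l^2$, and
$$\mathbb E\|e^k\|^2\le\frac C{C_0^2d^3}\sum_{j<d}2^{-j}\sum_{l\in I_{jk}}\mathbb EZ_l^2.$$
A given $l$ lies in $I_{jk}$ for $2^{j+2}\le2P$ values of $k$, and for these $q^{2k}\le e^{1/4}q^{2l}$. Multiplying by $q^{2k}$ and summing over $k\le N$ gives $[\![e]\!]^2\le\frac{C}{C_0^2d^2}[\![Z]\!]^2$. ∎

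**5.1.3. Completing the proof of Theorem 1.**

**Step 1 (Combining the estimates).** The iterates satisfy (8) with $f^k=\Psi u^0$ for $k\le0$, and
$$f^k=\Psi u^k-\Psi u^{k-1}+\tfrac1\eta(x^{k-1}-\bar x^{k-1})\qquad\text{for }k\ge1.$$
Thus $\|f^k\|\le CLhZ_k+3\delta_{k-1}$ for $k\ge1$. Apply Lemma 4 to each outcome, and then use Lemma 5, Lemma 6, and (7):
$$[\![Z]\!]\le1121\,d\,[\![f]\!]+[\![\delta]\!]\le Cd\big(\sqrt P\|\Psi u^0\|+[\![e]\!]+Lh[\![Z]\!]\big)\le Cd\sqrt P\|\Psi u^0\|+\frac C{C_0}[\![Z]\!].$$
For $C_0$ large enough, the last term can be absorbed, so $[\![Z]\!]\le Cd\sqrt P\|\Psi u^0\|$.

**Step 2 (The output).** We have $\hat u-u^N=\eta(Gx^N-\tilde g^{N-1})$, whose norm is at most $2\eta\delta_N$. Hence $\|\Psi\hat u\|\le CZ_N$. Since $q^2\ge e^{1/(9P)}$,
$$\mathbb E\|\Psi\hat u\|^2\le Cq^{-2N}[\![Z]\!]^2\le Cd^2P\,(\theta/P)^3\|\Psi u^0\|^2.$$
By (7), this is at most $\theta^2\|\Psi u^0\|^2$ once $C_0^2\ge C$.

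**Step 3 (The cost).** Level $j$ is refreshed at most $2N/2^j$ times. A refresh costs $n$ calls if $j=d$, and at most $2b_j$ calls otherwise. By (7),
$$\sum_{j<d}2^{-j}b_j\le2C_0^2d^3\hat\Lambda\Big(\frac2L+dh\Big)=\mathcal O(d^4\hat\Lambda h).$$
The total number of calls, including the initial and final full evaluations, is therefore $\mathcal O\big(\frac NP(n+d^4\hat\Lambda/\mu)\big)$. There are $N+1$ resolvent evaluations. Since $P=\mathcal O(dL/\mu)$, both counts have the stated form. ∎

### 5.2. The proof of Theorem 2.

Each $\Psi_t$ has the form (6) with parameter $\mu_t$. Every call to (VMAS) uses a parameter in $[\mu_S,\frac32\mu_S]\subseteq[\mu_0,L]$, and $\hat\Lambda\ge\Lambda(\mu_0)$. So Theorem 1 applies to every call. Let $\bar y_t$ be the zero of $\Psi_t$, and put $\gamma:=1/\mu_S$.

**Step 1 (One outer step).** Fix $t<S$ and condition on the history up to the current point $u$. Let $g:=\gamma\Psi_t\hat u+\hat u-u$. Theorem 1 gives $\|g\|_{L^2}\le\theta\gamma\|\Psi_tu\|$. Lipschitz continuity gives
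$$\gamma\|\Psi_tu\|\le\|g\|+(2+\gamma L_A)\|\hat u-u\|.$$
By the choice of $\theta$, it follows that $\|g\|_{L^2}\le\frac12\|\hat u-u\|_{L^2}$.

The next point $u^+:=u-\gamma\Psi_t\hat u$ satisfies the identity
$$\|u^+-\bar y_t\|^2=\|u-\bar y_t\|^2-2\gamma\langle\Psi_t\hat u,\hat u-\bar y_t\rangle+\|g\|^2-\|\hat u-u\|^2.$$
Since $\Psi_t$ is $\mu_t$-strongly monotone and $\gamma\mu_t\le\frac12$,
$$\mathbb E\|u^+-\bar y_t\|^2\le\|u-\bar y_t\|^2-\gamma\mu_t\,\mathbb E\big[\|\hat u-\bar y_t\|^2+\|\hat u-u\|^2\big]\le\Big(1-\frac{\gamma\mu_t}2\Big)\|u-\bar y_t\|^2.$$
Stage $t$ has $6/(\gamma\mu_t)$ such steps, and $e^{-3}<1/16$. Therefore $\|y_{t+1}-\bar y_t\|_{L^2}\le\frac14\|y_t-\bar y_t\|_{L^2}$.

**Step 2 (The residual).** We have $\bar y_0=J_{A/\mu_0}(y_0)$ and $Ax^\star=0$. Hence $\|y_0-\bar y_0\|\le R$ and $\|A\bar y_0\|\le\mu_0R$.

Similarly, $\bar y_{t+1}=J_{\Psi_t/\mu_t}(y_{t+1})$. So both $\|y_{t+1}-\bar y_{t+1}\|$ and $\|\bar y_t-\bar y_{t+1}\|$ are at most $\|y_{t+1}-\bar y_t\|$. By induction, their $L^2$ norms are at most $4^{-(t+1)}R$. Subtracting the equations for $\bar y_t$ and $\bar y_{t+1}$ gives
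$$A\bar y_{t+1}-A\bar y_t=\mu_t\big[(y_{t+1}-\bar y_{t+1})+(\bar y_t-\bar y_{t+1})\big].$$
Summing over $t$, we get $\|A\bar y_S\|_{L^2}\le\mu_0R(1+\frac12\sum_{t\ge0}2^{-t})=2\mu_0R$.

For the final call, monotonicity of $A$ and Theorem 1 give
$$\|A\hat u-A\bar y_S\|_{L^2}\le\|\Psi_S\hat u\|_{L^2}\le\theta(L_A+\mu_S)4^{-S}R\le\mu_0R.$$
Thus $w^N=A\hat u$ satisfies $\|w^N\|_{L^2}\le3\mu_0R=\epsilon$.

**Step 3 (The cost).** We have $L/\mu_S\le\min\{3LR/\epsilon,4n\}$, so all logarithms in Theorem 1 are $\mathcal O(\ell)$. There are $\mathcal O(2^S)$ runs of (VMAS). Each uses $\mathcal O(n\ell+\ell^5\bar\Lambda/\mu_S)$ oracle calls and $\mathcal O(\ell^2L/\mu_S)$ resolvents.

If $S=0$, this is the claim. If $S\ge1$, then $n\le\bar\Lambda/\mu_S$, and the claim follows from $2^S/\mu_S=3R/\epsilon$. ∎

### 5.3. The proofs of Lemma 2 and Theorem 3.

*Proof of Lemma 2.* We draw an instance at random and show that an algorithm of small cost has $\|G\hat x\|\ge2\epsilon$ at its output $\hat x$ with probability greater than $1/4$. This contradicts $\mathbb E\|G\hat x\|^2\le\epsilon^2$. By Markov's inequality, an algorithm of cost at most $B/24$ makes more than $B$ calls with probability at most $1/24$.

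**Step 1 (The term $n$).** In dimension one, let $G_ix:=Lx-nLR\,\varsigma\,\mathbf 1_{i=i^\star}$, where $i^\star\in[n]$ and $\varsigma\in\{\pm1\}$ are independent and uniform. Then $Gx=L(x-\varsigma R)$.

Take $B:=n/4$, and run the algorithm for at most $B$ calls with the answers $G_ix=Lx$. With probability at least $3/4$, it does not query $i^\star$, and then this run agrees with the true one. Its output is independent of $(i^\star,\varsigma)$, and for at least one sign it has residual at least $LR\ge2\epsilon$. If the cost is at most $B/24$, the failure probability is thus at least $\frac38-\frac1{24}>\frac14$.

Hence the cost exceeds $n/96$. This proves the lemma when $\nu R<8\epsilon$, so assume $\nu R\ge8\epsilon$ from now on.

**Step 2 (A hidden chain).** Set
$$K:=\Big\lfloor\frac{\nu R}{8\epsilon}\Big\rfloor,\qquad\alpha:=\frac R{\sqrt K},\qquad\tau:=\frac\alpha{2K},\qquad B:=\frac{mK}8,$$
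and fix an integer $Q>96K^3(B+1)$. Index the coordinates by $(j,l,\pi)\in[K]\times[m]\times[Q]$, and call $j$ the *layer* and $l$ the *block*. Let $\mathcal X$ be the set of vectors in which every layer has norm at most $\alpha$, and let $\Pi$ be the projection onto $\mathcal X$.

Draw $(l_j,\pi_j)$, $j\in[K]$, independently and uniformly. Let $\mathbf e_j$ be the unit vector of coordinate $(j,l_j,\pi_j)$, and define
$$Fx:=\alpha\mathbf e_1+\sum_{j=2}^K\big(\langle\mathbf e_{j-1},\Pi x\rangle-\tau\big)_+\mathbf e_j,\qquad G:=\frac\nu2(\mathbb I-F).$$
The map $F$ is nonexpansive, so $G$ is $\frac1\nu$-co-coercive. The point $\sum_j(\alpha-(j-1)\tau)\mathbf e_j$ is a zero of $G$ with norm at most $R$.

Partition $[n]$ into $m$ groups of sizes $n_l\ge\lfloor n/m\rfloor$, so that $n/n_l\le2m-1$. For $i$ in group $l$, set $G_i:=\frac n{n_l}E_lG$, where $E_l$ is the coordinate projection onto block $l$. These components average to $G$, and
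$$\frac1n\sum_i\|\Delta G_i\|^2=\sum_l\frac n{n_l}\|E_l\Delta G\|^2\le(2m-1)\|\Delta G\|^2.$$
So the instance belongs to $\mathcal I(m,\nu)$.

**Step 3 (The residual before the end of the chain).** Suppose $\langle\mathbf e_K,\Pi x\rangle\le\tau$. Telescoping gives
$$\sum_{j=1}^K\langle\mathbf e_j,Fx-\Pi x\rangle\ge\alpha-K\tau=\frac\alpha2.$$
Since $Fx\in\mathcal X$, we obtain $\|x-Fx\|\ge\|\Pi x-Fx\|\ge\frac{\alpha}{2\sqrt K}$. Therefore
$$\|Gx\|\ge\frac{\nu R}{4K}\ge2\epsilon. \tag{11}$$

**Step 4 (A modified oracle).** Consider an oracle with a counter $j$, initially $0$. On a query from group $l$, it first increases $j$ by one if $j<K$ and $l=l_{j+1}$. It then answers with $F$ replaced by its terms along $\mathbf e_1,\dots,\mathbf e_j$.

Call a query or output $x$ *lucky* if $\langle\mathbf e_{j'},\Pi x\rangle>\tau$ for some $j'>j$, where $j$ is the counter when $x$ is submitted. At a query that is not lucky, $Fx$ has no terms beyond $\mathbf e_{j+1}$. The term along $\mathbf e_{j+1}$ is removed by $E_l$ unless $l=l_{j+1}$. So the true and modified runs agree until the first lucky point.

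In the modified run, condition on the algorithm's randomness, on all the $l_{j'}$, and on the answers so far. The positions $\pi_{j'}$ with $j'>j$ are still uniform. Each layer of $\Pi x$ has at most $\alpha^2/\tau^2=4K^2$ coordinates exceeding $\tau$. Hence a lucky point occurs among the first $\lfloor B\rfloor+1$ points with probability at most $4K^3(B+1)/Q<1/24$.

**Step 5 (Slow progress).** In the modified run, let phase $j$ consist of the queries submitted while the counter equals $j-1$. Call it *short* if it raises the counter within $m/2$ queries.

At the start of phase $j$, the block $l_j$ is uniform. The groups tried until the counter rises form a sequence that does not depend on $l_j$. So each phase is short with probability at most $1/2$. Reaching counter $K$ within $B$ queries requires at least $3K/4$ short phases. By Markov's inequality, this has probability at most $2/3$.

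Suppose the cost is at most $B/24$. With probability greater than $1-\frac23-\frac1{24}-\frac1{24}=\frac14$, the algorithm stops within $B$ calls, no point is lucky, and the counter stays below $K$. Then (11) holds at the output, a contradiction.

Thus the cost exceeds $mK/192\ge m\nu R/(3072\epsilon)$. Together with Step 1, this proves the lemma. ∎

*Proof of Theorem 3.* Fix $\nu\in(0,L]$, and let $m:=\min\{n,1+\lfloor\bar D(\nu)/2\rfloor\}$. Then $m\ge\frac13\min\{n,1+\bar D(\nu)\}$.

On $\mathcal I_0$ we have $D=0$. On $\mathcal I(m,\nu)$,
$$V(x,y)\le2(m-1)\|\Delta G\|^2\le\bar D(\nu)\min\{\|\Delta G\|^2,\nu^2\|\Delta x\|^2\}.$$
By the two monotonicity properties of $\bar D$, for every $\nu'\in(0,L]$,
$$D(\nu')\le\bar D(\nu)\min\{1,(\nu/\nu')^2\}\le\bar D(\nu').$$
So both families belong to the class. Apply Lemma 2 and take the supremum over $\nu$. ∎

## Appendix A. Preliminary Results and Example Verification.

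**A.1. The second case of Assumption 2.** If $\eta=\frac1{3L}\ge2\rho$, co-hypomonotonicity gives $\|\Delta x+\eta\Delta w\|\ge\|\Delta x\|$. Hence $\|\Delta x+\eta(\Delta w-\Delta G)\|\ge\frac23\|\Delta x\|$. So $J_{\eta T}$ is single-valued and $\frac32$-Lipschitz, which corresponds to $\kappa=\frac12$.

**A.2. The proof of Lemma 1.** The map $x\mapsto J_{\eta T}(u-\eta Gx)$ is a $\kappa$-contraction, so $\bar x(u)$ exists and is unique. For two arguments differing by $\Delta u$, we have $\|\Delta\bar x\|\le3\kappa\|\Delta u\|+\kappa\|\Delta\bar x\|$. Thus
$$\|\Delta\bar x\|\le\frac{3\kappa}{1-\kappa}\|\Delta u\|,\qquad\|\Delta A\|\le3L\,\frac{1+2\kappa}{1-\kappa}\|\Delta u\|\le L_A\|\Delta u\|.$$
The equation for $\bar x(u)$ is equivalent to $(u-x)/\eta\in\Phi x$. This gives $Au\in\Phi\bar x(u)$ and $A(x+\eta w)=w$. Finally,
$$\langle\Delta A,\Delta u\rangle=\langle\Delta A,\Delta\bar x\rangle+\eta\|\Delta A\|^2\ge(\eta-\rho)\|\Delta A\|^2\ge0.\qquad∎$$

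**A.3. The proof of Proposition 1.** For $\nu\le L$, we have $\nu\min\{n,1+D(\nu)\}\le L+\min\{n\nu,\nu D(\nu)\}$.

(a) Since $(\nu\|\Delta x\|)^{2-\beta}\|\Delta w\|^\beta\le\nu^2\|\Delta x\|^2+\|\Delta w\|^2$, we get $D(\nu)\le(\bar L/\nu)^{2-\beta}$. Now bound the minimum by the geometric mean with weights $\frac{1-\beta}{2-\beta}$ and $\frac1{2-\beta}$.

(b) By (3),
$$\rho_cV\le\|\Delta w\|\|\Delta x\|+\rho_n\|\Delta w\|^2\le\Big(\frac1{2\nu}+\rho_n\Big)\big(\|\Delta w\|^2+\nu^2\|\Delta x\|^2\big).$$

(c) Here $\nu D(\nu)\le\min\{M\nu,\bar L^2/\nu\}\le\sqrt M\bar L$. ∎

**A.4. Verifying Example 1.** By scaling, assume $L_0=1$. Let $f$ and $\mathbf B$ be the averages of the $f_i$ and $\mathbf B_i$. Put $X:=\|\Delta x\|$ and $W:=\|\Delta G\|\le2X$. Co-coercivity of each $\nabla f_i$ gives
$$\|\Delta\nabla f\|^2\le\frac1n\sum_i\|\Delta\nabla f_i\|^2\le\langle\Delta\nabla f,\Delta u\rangle=\langle\Delta G,\Delta x\rangle\le XW.$$
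Consequently, $\|\mathbf B\Delta u\|\le W$ and $\|\mathbf B\Delta v\|\le W+\sqrt{XW}$. Since $\mathbf B_i^2\preceq\mathbf B_i$, we have $\frac1n\sum_i\|\mathbf B_iz\|^2\le\|z\|\|\mathbf Bz\|$ for every $z$. Therefore
$$V\le2XW+2X\big(W+\sqrt{XW}\big)+XW\le(5\sqrt2+2)X^{3/2}W^{1/2}\le5^{3/2}X^{3/2}W^{1/2}.$$

## Appendix B. The Proof of Lemma 3.

**Bounds on $H$.** On $|\zeta|=q$, we have $|\sigma|\le2.1$ and
$$\operatorname{Re}\sigma=\tfrac12(|\sigma|^2+1-q^2)\ge-\frac1{16P}.$$
Hence $|1+2^j\sigma|\ge\frac{15}{16}$ for $j\le d$. Substituting $\zeta=1-\sigma$ gives
$$H=\frac1d\sum_{j=1}^d\Big[(1-2^{-j})\sigma+(1+2^{-j})\frac\sigma{1+2^j\sigma}\Big],$$
so $|H|\le3|\sigma|$. Moreover,
$$\operatorname{Re}\frac\sigma{1+2^j\sigma}=\frac{\operatorname{Re}\sigma+2^j|\sigma|^2}{|1+2^j\sigma|^2},$$
and therefore
$$\operatorname{Re}H+\frac1P\ge\frac{13}{16P}+\frac{|\sigma|}d\sum_{j=1}^d\frac{2^j|\sigma|}{(1+2^j|\sigma|)^2}.$$
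If $|\sigma|<1/P$, the first term is at least $\frac{13}{32}\varphi$. Otherwise some $j\in[d]$ has $2^j|\sigma|\in[1,4.2]$, and its summand is at least $1/7$. In both cases, $\operatorname{Re}H+\frac1P\ge\frac\varphi{7d}$.

**Upper bound on $\mathcal M$.** For $j\le d$, we have $|1-\zeta^{2^j}|^2\le e^{1/8}\min\{4,4^j|\sigma|^2\}$. Split the sum according to whether $2^j|\sigma|\le2$. Each part is a geometric series bounded by $4e^{1/8}|\sigma|$. Thus $\mathcal M\le10\varphi$.

**Lower bound on $\mathcal M$.** Write $\zeta=qe^{\mathrm i\omega}$ with $|\omega|\le\pi$. If $|\omega|\ge\frac\pi{2P}$, some $j\in\{0,\dots,d\}$ has $2^j|\omega|\in[\frac\pi2,\pi]$. Its term in $\mathcal M$ is at least $2\cdot2^{-j}\ge2|\omega|/\pi$. If $|\omega|<\frac\pi{2P}$, then $\mathcal M\ge\frac1P\ge2|\omega|/\pi$.

In both cases, $\mathcal M\ge\frac1{2P}+\frac{|\omega|}\pi$. Since $|\sigma|\le|\omega|+\frac1{16P}$, this gives $\mathcal M\ge\varphi/4$. ∎

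## References

[1] A. Alacaoglu, D. Kim, S. J. Wright. Revisiting inexact fixed-point iterations for min-max problems: Stochasticity and structured nonconvexity. arXiv:2402.05071, 2024.

[2] Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.

[3] R. Boczar, L. Lessard, B. Recht. Exponential convergence bounds using integral quadratic constraints. *IEEE CDC*, 2015.

[4] X. Cai, A. Alacaoglu, J. Diakonikolas. Variance reduced Halpern iteration for finite-sum monotone inclusions. *ICLR*, 2024.

[5] L. Chen, L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *J. Mach. Learn. Res.* 25(387), 2024.

[6] D. Davis. Variance reduction for root-finding problems. *Math. Program.* 197, 2023.

[7] G. Gidel et al. Negative momentum for improved game dynamics. *AISTATS*, 2019.

[8] P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Accelerating stochastic gradient descent for least squares regression. *COLT*, 2018.

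[9] J. Lucas, S. Sun, R. Zemel, R. Grosse. Aggregated momentum: Stability through passive damping. *ICLR*, 2019.

[10] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.* 199, 2023.

[11] J. Park, E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. *ICML*, 2022.

[12] M. V. Solodov, B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.* 7, 1999.

[13] H. H. Bauschke, P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[14] P. L. Combettes, T. Pennanen. Proximal methods for cohypomonotone operators. *SIAM J. Control Optim.* 43, 2004.

[15] Q. Tran-Dinh, N. Nguyen-Trung. New accelerated past-extragradient methods with variance reduction for generalized equations. arXiv:2508.16791, 2025.

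[16] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[17] D. Yin, A. Pananjady, M. Lam, D. Papailiopoulos, K. Ramchandran, P. Bartlett. Gradient diversity: A key ingredient for scalable distributed learning. *AISTATS*, 2018.

[18] G. Zames, P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6, 1968.

[19] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *J. Mach. Learn. Res.* 21, 2020.

[20] Q. Zhou. Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038, 2026.
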